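# Asymptotic normality of the posterior for the degrees of freedom in multivariate Student t regression with many responses and a low-leverage design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider multivariate linear regression with $n$ observations, $d$ responses, $k$ covariates, errors that are a scale mixture of normals, and the standard non-informative prior. An identity of Roy and Hobert (2009) implies that the posterior for the mixing distribution equals its prior when $n=d+k$. We show that one further observation is enough to learn about the tails. If $n\ge d+k+1$, $d\to\infty$ and $k=o(d)$, then the Bayes factor between any two mixing distributions that are not rescalings of each other is exponentially consistent. Our main result concerns Student's $t$ errors, a proper prior density for the degrees of freedom that is positive and continuous at the true value, and designs whose largest leverage is $n^{-1+o(1)}$. We prove a Bernstein–von Mises theorem for the degrees of freedom, at rate $\sqrt n$, uniformly over $1\le d\le n-k-1$ and over all scale matrices. The information per observation is that of one latent weight multiplied by an independent $F_{n-d-k,\,d}$ variable, with unknown scale. It tends to the information in the weight itself exactly when both $d$ and $n-d-k$ diverge. In contrast, maximum likelihood is inconsistent when $k$ and $n-d-k$ are fixed and the leverages are $O(1/n)$.

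*Key words and phrases.* Bernstein–von Mises theorem, Local asymptotic normality, Marginal likelihood, Maximal invariant, Robust multivariate regression, Scale mixture of normals

## 1 Introduction

Suppose that the $d$-dimensional responses $y_1,\dots,y_n$ follow the model

$$y_i=\beta^Tx_i+q_i^{-1/2}\Sigma^{1/2}g_i . \tag{1}$$

The $x_i\in\mathbb R^k$ are known, the $g_i$ are iid $\mathrm N_d(0,I)$, and the weights $q_i$ are drawn independently from a mixing distribution $H$ on $(0,\infty)$. The choice $H_\nu=\mathrm{Gamma}(\nu/2,\nu/2)$ gives Student's $t$ errors with $\nu$ degrees of freedom. Let $y$ and $X$ have rows $y_i^T$ and $x_i^T$, assume that $X$ has rank $k$, and put

$$m=n-d-k .$$

We give $(\beta,\Sigma)$ the prior $|\Sigma|^{-(d+1)/2}$ and write $c_H(y)$ for the marginal likelihood. It is almost surely finite if and only if $m\ge0$ (Fernández and Steel, 1999).

Roy and Hobert (2009) studied posterior simulation in this model with $H$ fixed, as did Hobert, Jung, Khare and Qin (2018) and Hamura (2024). In applications the heaviness of the tails is rarely known, so it is common to put a prior on $\nu$ (Liu, 1996; Fonseca, Ferreira and Migon, 2008). The calculation behind Roy and Hobert's exact sampler raises a concern about this practice: when $m=0$, $c_H(y)$ does not depend on $H$. This is an instance of the predictive matching property of Berger, Pericchi and Varshavsky (1998). Thus 500 observed returns on 499 assets, fitted with an intercept, leave the prior for $\nu$ unchanged. How far below $n$ must $d$ be before the posterior for $\nu$ can be trusted?

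General Bernstein–von Mises theorems in growing dimension need far fewer parameters than observations (Ghosal, 2000; Katsevich, 2023), whereas (1) can have about $n^2/2$ nuisance parameters. Estimators of tail parameters have been developed for high-dimensional elliptical data (Ollila, Palomar and Pascal, 2023; Wang and Lopes, 2023). We know of no limit theorem for this posterior, and no determination of the information it uses, when $d$ is comparable to $n$.

Our main result, Theorem 2, is that $m\ge1$ suffices. Assume that the largest leverage of $X$ is $n^{-1+o(1)}$, and that the prior for $\nu$ is proper, with a density that is positive and continuous at the true value. Then, along any sequence with $1\le d\le n-k-1$, the posterior for $\nu$ is asymptotically normal with variance $1/(nI_{d,m})$, and its equal-tailed credible intervals have asymptotically correct coverage. Here

$$I_{d,m}=\tfrac14\min_{\lambda\in\mathbb R}\operatorname{Var}\,E\big(\log q-\lambda q\;\big|\;qF_{m,d}\big), \tag{2}$$

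where $q$ has the true mixing distribution and $F_{m,d}$ is an independent $F$ variable. This quantity is bounded away from zero. When $d$ and $m$ both diverge, however slowly, the posterior is asymptotically as precise as if $q_1,\dots,q_n$ had been observed. Nothing is assumed about $\beta$ or $\Sigma$.

Section 2 identifies the marginal likelihood with the density of a random subspace and treats arbitrary mixing distributions. Section 3 studies (2) and reduces the main theorem to two conditions, which are verified in Section 4. Section 5 shows that maximizing over $(\beta,\Sigma)$, instead of integrating, can destroy consistency.

## 2 The Marginal Likelihood and the Effect of One Extra Observation

Let $Q=\operatorname{diag}(q_1,\dots,q_n)$, which is the inverse of Roy and Hobert's $Q$, and let $\Lambda=(X:y)$. For a matrix $M$ with $n$ rows, $P_M$ denotes the orthogonal projection onto the column space of $Q^{1/2}M$. The letters $c$ and $C$ denote positive constants that may change from line to line.

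Let $U\subset\mathbb R^n$ be the orthogonal complement of the column space of $\Lambda$. It has dimension $m$ almost surely. It is a maximal invariant under the maps $y\mapsto yA+XB$ with $A$ invertible, so its law is free of $(\beta,\Sigma)$. We call functions of $U$ *invariant*. Define

$$w(q)=|Q|^{d/2}\left(\frac{|X^TQX|}{|X^TX|}\right)^{m/2}\left(\frac{|\Lambda^TQ\Lambda|}{|\Lambda^T\Lambda|}\right)^{-(n-k)/2}. \tag{3}$$

This depends on $y$ only through $U$, and it is unchanged when all the $q_i$ are multiplied by the same constant. Equations (8) and (9) of Roy and Hobert (2009), which integrate out $(\beta,\Sigma)$ for fixed $q$, give

$$c_H(y)=c_{\mathrm N}(y)\,p_H(U),\qquad p_H(U)=\int w(q)\prod_{i=1}^n dH(q_i),$$

where $c_{\mathrm N}$ is the marginal likelihood for normal errors. When $m=0$ we have $w\equiv1$. From now on, $m\ge1$.

**Proposition 1.** *Given $q$, the subspace $U$ has density $w(q)$ with respect to the uniform distribution on the $m$-dimensional subspaces orthogonal to $X$. Moreover, it is distributed as the column space of*

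$$Z=Q^{1/2}(I-P_X)G, \tag{4}$$

*where $G$ is an $n\times m$ standard normal matrix independent of $q$.*

*Proof.* Let the columns of $\Gamma$ be an orthonormal basis for the orthogonal complement of $X$, and set $S=\Gamma^TQ^{-1}\Gamma$. The formulas for partitioned inverses and determinants give

$$\Gamma S^{-1}\Gamma^T=Q^{1/2}(I-P_X)Q^{1/2},\qquad |S|=\frac{|X^TQX|}{|Q|\,|X^TX|}. \tag{5}$$

Given $q$, the columns of $\Gamma^Ty\Sigma^{-1/2}$ are iid $\mathrm N(0,S)$. By fact (A1) in Appendix A, their span has density

$$|S|^{-d/2}\big(|y^T\Gamma S^{-1}\Gamma^Ty|\big/|y^T\Gamma\Gamma^Ty|\big)^{-(n-k)/2}.$$

Since $|y^T\Gamma S^{-1}\Gamma^Ty|=|\Lambda^TQ\Lambda|/|X^TQX|$, this equals $w(q)$. The span is distributed as $S^{1/2}\mathcal V$ with $\mathcal V$ uniform. Its orthogonal complement, $\Gamma^TU$, is therefore distributed as $S^{-1/2}\mathcal V^\perp$, which is the span of $m$ independent $\mathrm N(0,S^{-1})$ vectors. Now apply (5). □

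Thus $p_H$ is the density of $U$, and we may take $U$ to be the column space of $Z$ whenever convenient. The rows of $Z$ resemble an $m$-dimensional sample in which the $q_i$ act as variances rather than precisions.

Let $D_H$ be the distribution function of $\log(q^{1/2}|g|)$, where $q\sim H$ and $g\sim\mathrm N(0,1)$ are independent. Define

$$\varrho(H,H')=\inf_{b}\sup_s|D_H(s+b)-D_{H'}(s)|.$$

The characteristic function of $\log|g|$ has no zeros. Hence $\varrho(H_j,H)\to0$ if and only if suitable rescalings of $H_j$ converge weakly to $H$. In particular, $\varrho(H,H')=0$ only if $H'$ is a rescaling of $H$.

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. If $k\le cd$, then for every $H_0$ there is an invariant event $\mathcal E$ such that $\Pr_{H_0}(\mathcal E^c)\le Ce^{-cd}$, and $\Pr_H(\mathcal E)\le Ce^{-cd}$ whenever $\varrho(H,H_0)\ge\varepsilon$.*

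*Proof.* Keep $b=d+k+1$ observations, including $k$ with linearly independent covariates. The vectors in $U$ supported on these observations form a line. By Proposition 1 applied to the subsample, we may suppose that this line is spanned by $z=Q^{1/2}(g-Pg)$, where $P$ is a projection of rank $k$ determined by $q$. The empirical distribution function $\hat D$ of the $\log|z_i|$ is determined by $U$ up to a shift.

Put $\eta=\varepsilon/18$ and suppose that $k\le\eta^5b/2$. Outside an event of probability $Ce^{-cb}$, uniformly in $H$, three things hold:

1. The empirical distribution function of the $\log(q_i^{1/2}|g_i|)$ is uniformly within $\eta$ of $D_H$.
2. At most $2\eta b$ indices have $|g_i|<\eta$.
3. The $\chi^2_k$ variable $\|Pg\|^2$ is at most $\eta^5b$, so at most $\eta b$ indices have $|(Pg)_i|>\eta^2$.

At all remaining indices, $\log|z_i|$ is within $2\eta$ of $\log(q_i^{1/2}|g_i|)$. The density of $D_H$ is at most 1, so $\sup|\hat D-D_H|\le6\eta=\varepsilon/3$. Take $\mathcal E$ to be the event that some shift of $\hat D$ is uniformly within $\varepsilon/3$ of $D_{H_0}$. □

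**Theorem 1.** *Let $n\ge d+k+1$, let the true mixing distribution be $H_0$, and fix $\varepsilon\in(0,1)$.*

*(a) There are $c,C>0$, depending only on $\varepsilon$, such that if $k\le cd$ and $\varrho(H,H_0)\ge\varepsilon$, then $c_H(y)/c_{H_0}(y)\le e^{-cd}$ with probability at least $1-Ce^{-cd}$.*

*(b) Let $n\to\infty$ with $k/n\to0$ and $\liminf d/n>0$. If a fixed prior for $H$ gives positive mass to $\{H:\mathrm{KL}(H_0\|H)<\eta\}$ for every $\eta>0$, then the posterior mass of $\{H:\varrho(H,H_0)\ge\varepsilon\}$ tends to zero in probability.*

*Proof.* We have $E_{H_0}(1_{\mathcal E}\,p_H/p_{H_0})=\Pr_H(\mathcal E)$, so (a) follows from Lemma 1 and Markov's inequality. In the same way, the prior integral of $p_H/p_{H_0}$ over $\{\varrho\ge\varepsilon\}$ is at most $e^{-cd}$ with probability tending to one.

Let $\bar p$ be the prior average of $p_H$ over $\{\mathrm{KL}(H_0\|H)<\eta\}$. Convexity and the data processing inequality give $\mathrm{KL}(p_{H_0}\|\bar p)\le n\eta$. Therefore
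$$\Pr(\bar p/p_{H_0}<e^{-cd/2})\le2(n\eta+1)/(cd).$$
Since $\eta$ is arbitrary, (b) follows. □

## 3 The Information About the Degrees of Freedom

For the rest of the paper $H=H_\nu$, and the true value is $\nu_0\in(0,\infty)$. Write $p_\nu$ for $p_{H_\nu}$ and $t_i=\log q_i$. Probabilities and expectations without a subscript refer to $\nu_0$. The prior $\pi(\nu)$ is a probability density on $(0,\infty)$ that is positive and continuous at $\nu_0$. The posterior $\Pi(\cdot|y)$ has density proportional to $\pi(\nu)p_\nu(U)$.

Extend (2) to $d,m\in\{1,2,\dots,\infty\}$ by writing $F_{m,d}=(\chi^2_m/m)/(\chi^2_d/d)$ and reading $\chi^2_\infty/\infty$ as 1. With $\psi$ the digamma function, the moments of the gamma and beta distributions give

$$I_{\infty,\infty}=\frac14\Big[\psi'\Big(\frac{\nu_0}2\Big)-\frac2{\nu_0}\Big],\qquad 
I_{d,\infty}=\frac14\Big[\psi'\Big(\frac{\nu_0}2\Big)-\psi'\Big(\frac{\nu_0+d}2\Big)-\frac{2d(\nu_0+d+2)}{\nu_0(\nu_0+d)^2}\Big].$$

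The first is attained at $\lambda=1$ and is the Fisher information in one observed weight. The second is the classical efficient information in fixed dimension. At $\nu_0=4$, $I_{\infty,\infty}$ is about ten times $I_{1,\infty}$.

**Lemma 2.** *The function $I_{d,m}$ is positive and continuous on the compact space $\{1,2,\dots,\infty\}^2$. Also, $I_{d,m}<I_{\infty,\infty}$ unless $d=m=\infty$.*

*Proof.* Let $W=t+\log F_{m,d}$. Suppose that $E(\alpha_0+\alpha_1t+\alpha_2e^t\mid W)=0$. Then $\alpha_0+\alpha_1t+\alpha_2e^t$, multiplied by the density of $t$ and convolved with the law of $\log F_{m,d}$, is zero. The characteristic function of $\log F_{m,d}$ has no zeros, so all the $\alpha_j$ vanish. Thus $(E(t|W),E(q|W))$ has a nonsingular covariance matrix, and $I_{d,m}>0$.

If $(d_j,m_j)\to(d,m)$, we can eventually write the corresponding variables as $W_j=W+\zeta_j$, where $\zeta_j$ is independent of $(t,W)$ and tends to zero in probability. For square-integrable $h$, put $s(W)=E(h(t)|W)$. Then $E(h(t)|W_j)$ is the best $L^2$ approximation to $s(W)$ by a function of $W_j$. Approximating $s$ by bounded continuous functions shows that $E(h(t)|W_j)\to s(W)$ in $L^2$. This proves continuity.

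Finally, if $d$ or $m$ is finite, then $q$ has a density given $W$. Hence $\operatorname{Var}E(t-q|W)<\operatorname{Var}(t-q)$. □

Let $\ell_n(u)=p_{\nu_0+u/\sqrt n}(U)/p_{\nu_0}(U)$. As is usual for Bernstein–von Mises theorems (van der Vaart, 1998, Chapter 10), we use a local condition and a testing condition.

**(L)** There are $I>0$ and invariant statistics $\Delta_n\Rightarrow\mathrm N(0,I)$ such that, for each $u$,
$$\ell_n(u)=\exp(u\Delta_n-u^2I/2)+o_P(1).$$

**(T)** For each $\varepsilon>0$ there are a constant $C$ and invariant events $\mathcal E_n$ such that $\liminf\Pr(\mathcal E_n)\ge1-\varepsilon$ and, for large $n$ and all $\nu\ne\nu_0$,
$$\Pr\nolimits_\nu(\mathcal E_n)\le \frac{C}{n\min\{(\nu-\nu_0)^2,1\}}.$$

**Lemma 3.** *Under (L) and (T), the total variation distance between the posterior law of $\sqrt n(\nu-\nu_0)$ and $\mathrm N(\Delta_n/I,1/I)$ tends to zero in probability.*

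*Proof.* Put $\tilde\ell_n(u)=\exp(u\Delta_n-u^2I/2)$ and $\pi_n(u)=\pi(\nu_0+u/\sqrt n)/\pi(\nu_0)$. Since $\int\tilde\ell_n\,du$ is bounded below, it suffices to show that $\int|\ell_n\pi_n-\tilde\ell_n|\,du\to0$ in probability.

For fixed $u$, the nonnegative variables $\ell_n(u)$ have mean one and converge in law to a variable with mean one. They are therefore uniformly integrable, and $E(|\ell_n\pi_n-\tilde\ell_n|;|\Delta_n|\le M)\to0$ for every $M$. Bounded convergence deals with the integral over $|u|\le K$. By (T),

$$E\Big(1_{\mathcal E_n}\int_{|u|>K}\ell_n\pi_n\,du\Big)=\int_{|u|>K}\Pr\nolimits_{\nu_0+u/\sqrt n}(\mathcal E_n)\,\pi_n(u)\,du\le \frac CK+\frac C{\sqrt n}.$$

The integral of $\tilde\ell_n$ over $|u|>K$ is small in probability for large $K$, because $\Delta_n$ is tight. □

To verify (L) we start from the weights and ask how much of their score can be recovered from $U$. This approach to incomplete data follows Le Cam and Yang (1988). For fixed $\lambda$, let

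$$s_\lambda(t)=\tfrac12\{t-\lambda e^t-E(t-\lambda e^t)\},\qquad S_n=n^{-1/2}\sum_is_\lambda(t_i),\qquad\sigma^2=\operatorname{Var}s_\lambda(t).$$

**Lemma 4.** *Suppose that $S_n=\Delta_n+R_n$, where $\Delta_n$ is invariant and $\Delta_n\Rightarrow\mathrm N(0,I)$ with $I>0$. If the conditional law of $R_n$ given $U$ converges weakly, in probability, to $\mathrm N(0,\sigma^2-I)$, then (L) holds.*

*Proof.* Let the weights have the $\mathrm{Gamma}((\nu_0+\theta)/2,(\nu_0+\lambda\theta)/2)$ distribution. Since $w$ is scale invariant, $U$ then has density $p_{\nu_0+\theta}$. At $\theta=u/\sqrt n$ the likelihood ratio of $q$ is $\exp(uS_n-u^2\sigma^2/2+o(1))$, with a deterministic error. Taking its conditional expectation given $U$ yields $\ell_n(u)=\tilde\ell_n(u)Y_n$, where

$$Y_n=E\big(\exp\{uR_n-u^2(\sigma^2-I)/2+o(1)\}\mid U\big).$$

Truncating the exponential shows that $Y_n\ge1-o_P(1)$. Fatou's lemma then gives $\liminf E\{\tilde\ell_n\min(Y_n,1)\}\ge1$. Since $E\ell_n=1$, we get $E\{\tilde\ell_n(Y_n-1)_+\}\to0$. Hence $Y_n\to1$ in probability. □

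We also need to separate distant values of $\nu$. With $\mathrm i=\sqrt{-1}$,

$$|E_\nu q^{\pm\mathrm i}|=\prod_{j\ge0}\{1+(\nu/2+j)^{-2}\}^{-1/2}.$$

This is strictly increasing in $\nu$ and is unaffected by rescaling $q$. Consequently, for either sign:

**(S)** If rescalings of $q^{\pm1/2}|g|$ under $\nu_j$ converge in law to $q^{\pm1/2}|g|$ under $\nu_0$, then $\nu_j\to\nu_0$.

## 4 Asymptotic Normality of the Posterior

We allow $d$, $k$ and $X$ to depend on $n$, subject to

$$\kappa:=\max\Big\{\log n,\;n\max_ix_i^T(X^TX)^{-1}x_i\Big\}=n^{o(1)}. \tag{6}$$

Only the column space of $X$ matters, so assume that $X^TX=nI$. Then $\|x_i\|^2\le\kappa$ and $k\le\kappa$. Put $r=\min(d,m)$. By passing to subsequences, we may assume that each of $d$ and $m$ is constant or tends to infinity, and that one of the following holds for all $n$:

$$\text{(I) }\ r\ge\kappa^5;\qquad\text{(II) }\ r=d<\kappa^5;\qquad\text{(III) }\ r=m<\kappa^5 .$$

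Let $I=\lim I_{d,m}$, which exists by Lemma 2, and let $\mathcal N=[\nu_0/2,2\nu_0]$. We write "whp" for "with probability $1-O(1/n)$, uniformly over $\nu\in\mathcal N$". We write $O^*(b_n)$ for a quantity of norm at most $C\kappa^Cb_n$. By (A2) and the gamma tail bound, whp

$$\max_iq_i\le C\log n,\quad \bar q\ge\tfrac12,\quad\sum_iq_i^2\le Cn,\quad X^TQX/n=I+O^*(n^{-1/2}). \tag{7}$$

In cases (I) and (III) we have $d\ge\kappa^5$ for large $n$. Lemma 1 and (S) then supply events that satisfy the bound in (T) outside any fixed neighborhood of $\nu_0$. In those two cases it suffices to verify (T) near $\nu_0$ and intersect the events.

### 4.1 Both dimensions large

Regard $w$ and $P_M$ as functions of $t=(t_1,\dots,t_n)$, and define

$$T(t)=\sum_i\log(q_i/\bar q),\qquad\operatorname{osc}(t)=\max_it_i-\min_it_i .$$

The function $T$ is concave. Both $T$ and $w$ are unchanged by adding a constant to all the $t_i$. Lemma 11 in Appendix B shows that the Hessian $L_M$ of $\log|M^TQM|$ is the graph Laplacian with edge weights $(P_M)_{ij}^2$. By (3),

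$$-\nabla^2\log w=\frac{n-k}2L_\Lambda-\frac m2L_X. \tag{8}$$

The second term can destroy log-concavity. We show that the first term dominates on a convex set that is determined by $U$ and contains the true $t$.

The center of this set is the solution $\hat t$ of $(P_\Lambda)_{ii}=(d+k)/n$, $i=1,\dots,n$. These are Tyler's (1987) equations for the rows of $\Lambda$. The idea of controlling such scaling equations through a spectral gap comes from Kwok, Lau and Ramachandran (2021) and Franks and Moitra (2020). Put
$$\mathcal B=\{t':\operatorname{osc}(t'-\hat t)\le1\}.$$

**Lemma 5.** *In case (I) there are $c,C>0$ such that whp:*

*(a) $\hat t$ exists and is unique up to an additive constant. Throughout $\mathcal B$, we have $-\nabla^2\log w\succeq crI$ on $\mathbf 1^\perp$ and $\|\nabla T\|^2\le Cn$.*

*(b) The true vector $t$ lies in $\mathcal B$.*

*Proof.* Condition on weights satisfying (7). Every entry of $P_X$ is then $O(\kappa^2/n)$. By Proposition 1, $P=I-P_\Lambda$ projects onto a uniform $m$-dimensional subspace of the range of $I-P_X$.

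Let $b_i$ be the $i$th column of $I-P_X$. By rotational symmetry, the $i$th column of $P$ is

$$Pb_i=B_ib_i+\sqrt{B_i(1-B_i)}\,\|b_i\|\,\omega_i , \tag{9}$$

where $B_i\sim\mathrm{Beta}(m/2,d/2)$ and $\omega_i$ is uniform on the unit sphere of a subspace of codimension $k+1$, orthogonal to $b_i$. Chi-square tail bounds show that whp, for all $i$,
$$B_i=m/(n-k)+O(\sqrt{r\log n}/n).$$
Hence $B_i(1-B_i)\ge cr/n$. Since $P_{ii}=B_i\|b_i\|^2$,

$$\max_i|P_{ii}-m/n|\le C(\sqrt{r\log n}+\kappa^2)/n. \tag{10}$$

Represent $\omega_i$ as the direction of $g-P'g$, where $g$ is standard normal and $P'$ is a projection of rank $k+1$. With probability at least $1-Ce^{-cn}$, at least $0.9n$ coordinates of $g$ exceed $0.1$ in modulus, $\|g\|\le2\sqrt n$, and $\|P'g\|^2\le n/8000$. In that case at least $0.85n$ coordinates of $\omega_i$ exceed $1/(40\sqrt n)$ in modulus.

The off-diagonal entries of the first term in (9) are $O(\kappa^2/n)=o(\sqrt r/n)$. So whp, for every $i$, we have $P_{ij}^2\ge cr/n^2$ for all but at most $n/4$ indices $j\ne i$. The Laplacian of the complete graph equals $nI$ on $\mathbf 1^\perp$, and that of the missing edges has norm at most $n/2$. Therefore $L_\Lambda(t)\succeq(cr/n)I$ on $\mathbf 1^\perp$.

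By Lemma 11(b), whenever $\operatorname{osc}(t'-t)\le2$,

$$L_\Lambda(t')\succeq (cr/n)I\ \text{ on }\mathbf 1^\perp,\qquad L_X(t')\preceq(C\kappa^2/n)I. \tag{11}$$

For such $t'$ we also have $\|\nabla T(t')\|^2\le\sum_i(q_i'/\bar q')^2\le Cn$.

It remains to locate $\hat t$. Let $h(t')\in\mathbf 1^\perp$ have coordinates $(P_\Lambda(t'))_{ii}-(d+k)/n$. Starting from $t^{(0)}=t$, solve
$$\frac{dt^{(s)}}{ds}=-L_\Lambda(t^{(s)})^{+}h(t),$$
where $+$ denotes the Moore–Penrose inverse. Then $h(t^{(s)})=(1-s)h(t)$. As long as $\operatorname{osc}(t^{(s)}-t)\le1$, Lemma 11(c), (10) and (11) bound the supremum norm of the velocity by
$$C\log n\,(\sqrt{r\log n}+\kappa^2)/r=o(1).$$

The solution therefore reaches $s=1$, and $\hat t=t^{(1)}$ satisfies $\operatorname{osc}(\hat t-t)\le1$. It is unique modulo constants, because $h$ is the gradient of a convex function whose Hessian at $\hat t$ is positive definite on $\mathbf 1^\perp$. Every $t'\in\mathcal B$ has $\operatorname{osc}(t'-t)\le2$, so (8) and (11) finish the proof. □

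**Lemma 6.** *Conditions (L) and (T) hold in case (I), with $I=I_{\infty,\infty}$.*

*Proof.* Call $U$ *regular* if Lemma 5(a) holds. This is an invariant event.

Under $\nu$, the projection of $t$ onto $\mathbf 1^\perp$ has density proportional to $e^{\nu T/2}$. With $a=\nu/2$, the normalizing integral is proportional to $n^{na}\Gamma(a)^n/\Gamma(na)$. Hence, uniformly on $\mathcal N$,

$$E_\nu T=n\{\psi(a)-\log a\}+O(1),\qquad 2\frac{d}{d\nu}E_\nu T=\operatorname{Var}_\nu T=n\{\psi'(a)-1/a\}+O(1). \tag{12}$$

For regular $U$, let $\tau_\nu=E_\nu(T\mid U,\,t\in\mathcal B)$. The conditional density here is proportional to $we^{\nu T/2}$ on the convex set $\mathcal B\cap\mathbf 1^\perp$. The Brascamp–Lieb inequality (A4) gives

$$2\frac{d\tau_\nu}{d\nu}=\operatorname{Var}_\nu(T\mid U,\,t\in\mathcal B)\le Cn/r. \tag{13}$$

Take $\lambda=1$, so that $\sigma^2=I$. Since $T=\sum_i(t_i-q_i+1)+O_P(1)$, we have $S_n=(T-ET)/(2\sqrt n)+o_P(1)$. Set $\Delta_n=(\tau_{\nu_0}-ET)/(2\sqrt n)$ for regular $U$, and $\Delta_n=0$ otherwise. By (13) and Lemma 5, $S_n-\Delta_n=o_P(1)$. Lemma 4 now gives (L).

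For (T), let $\mathcal E_n=\{U\text{ regular},\ |\Delta_n|\le M\}$ with $M$ large. On this event, for $\nu\in\mathcal N$ and large $n$, (12) and (13) imply

$$|T-E_\nu T|+|T-\tau_\nu|\ge|E_\nu T-ET|-|\tau_\nu-\tau_{\nu_0}|-2M\sqrt n\ge cn|\nu-\nu_0|-2M\sqrt n .$$

On $\{U\text{ regular},\,t\in\mathcal B\}$, the left side has second moment $O(n)$ under $\nu$. The complement of this event has probability $O(1/n)$. Chebyshev's inequality gives (T). □

### 4.2 One dimension small

In cases (II) and (III) we reconstruct an $r$-dimensional iid sample from $U$. Define $Z^0$, with rows $z_i^T$, and numbers $\gamma_i$ as follows.

- In case (II), $z_i=\alpha_\nu q_i^{-1/2}g_i$, with $g_i$ as in (1), and $\gamma_i=1$. Let $F_\nu$ be the distribution function of one coordinate of $z_i$. The smooth function $\alpha_\nu$ is chosen so that $\alpha_{\nu_0}=1$ and all the $F_\nu$ have the same upper quartile.
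- In case (III), $z_i=q_i^{1/2}g_i$, where $g_i^T$ is the $i$th row of $G$ in (4), and $\gamma_i=q_i$.

Call $Z'$ a *perturbation* of $Z^0$ if its rows satisfy

$$z_i'=(I+\Theta)z_i+\gamma_iB^Tx_i,\qquad\|\Theta\|+\|B\|=O^*(n^{-1/2}). \tag{14}$$

**Lemma 7.** *In cases (II) and (III) there is an invariant $n\times r$ matrix $\hat Z$, defined on an invariant event $\mathcal D$ with $\Pr(\mathcal D)\to1$, that has the following property. Whp, if $\mathcal D$ occurs, then $\hat ZO$ is a perturbation of $Z^0$ for some orthogonal $O$. In case (II), moreover, $\Pr_\nu(\mathcal D)=O(1/n)$ uniformly over $\nu$ outside any fixed neighborhood of $\nu_0$.*

*Proof.* In case (III), let $\mathcal D$ be the whole space and let $\hat Z$ be $\sqrt n$ times an orthonormal basis of $U$. By (4), $Z=Z^0+QXB$ with $B=-(X^TQX)^{-1}X^TZ^0$. By (7) and (A2), whp $B=O^*(n^{-1/2})$ and $Z^TZ/n=I+O^*(n^{-1/2})$. The claim follows because $\hat ZO=Z(Z^TZ/n)^{-1/2}$ for some $O$.

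In case (II), put $\delta=\kappa^4n^{-1/2}$. Call a matrix with rows $e_i^T$ *$\nu$-typical* if

$$\Big|\frac1n\sum_i\omega_i\big[1\{a^Te_i+b^Tx_i\le s\}-F_\nu(s-b^Tx_i)\big]\Big|\le\delta$$

for all unit vectors $a$, all $b$ and $s$, and each $\omega$ that is either $\mathbf 1$ or a column of $X$. By (A3), $Z^0$ is $\nu$-typical with $\Pr_\nu$-probability $1-O(1/n)$, uniformly over all $\nu>0$.

Let $\mathcal D$ be the event that there is a $\nu_0$-typical $\hat Z$ such that the columns of $(X:\hat Z)$ span $U^\perp$, and select one. Typicality can be checked on a countable set of $(a,b,s)$, so the Jankov–von Neumann theorem provides a measurable selection. Under $\nu_0$, the matrix $Z^0$ is a candidate, so $\Pr(\mathcal D)\to1$.

Suppose that $\mathcal D$ occurs and $Z^0$ is $\nu$-typical. Write $Z^0=(\hat Z+XB)A$ with $A$ invertible. For a unit vector $a$, put $\varsigma=\|Aa\|$ and $b=BAa/\varsigma$. Comparing the two typicality bounds gives, for all $s$,

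$$\Big|\frac1n\sum_i\omega_i\big[F_\nu(\varsigma s)-F_{\nu_0}(s-b^Tx_i)\big]\Big|\le2\delta. \tag{15}$$

Take $s=0$ and let $\omega$ run over the columns of $X$. The vector $n^{-1}\sum_ix_i\{F_{\nu_0}(b^Tx_i)-\frac12\}$ then has norm at most $2\sqrt\kappa\,\delta$. Its inner product with $b/\|b\|$ is increasing in $\|b\|$ along each ray, and is at least $c\|b\|$ when $\|b\|\le\kappa^{-1/2}$. Hence $\|b\|\le C\sqrt\kappa\,\delta$.

Taking $\omega=\mathbf 1$ in (15) now yields
$$\sup_s|F_\nu(\varsigma s)-F_{\nu_0}(s)|\le C\sqrt\kappa\,\delta,$$
where $C$ depends only on $\nu_0$. By (S), this is impossible for large $n$ if $\nu$ lies outside a fixed neighborhood of $\nu_0$. Setting $\varsigma s$ equal to the common upper quartile shows that $\varsigma=1+O(\sqrt\kappa\,\delta)$.

Since $a$ was arbitrary, $B=O^*(n^{-1/2})$ and every singular value of $A$ is $1+O^*(n^{-1/2})$. The polar decomposition of $A^{-1}$ gives (14). □

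Put $v_i=\log(\|z_i\|^2/r)$, and define $v_i'$ and $\hat v_i$ in the same way from $Z'$ and $\hat Z$.

**Lemma 8.** *Let $\phi(t,v)$ and its first two derivatives in $v$ be bounded by $M$, and let $\phi$ vanish for $|v|>M$. Then whp, simultaneously for all perturbations (14),*

$$\sum_i\phi(t_i,v_i')=\sum_i\phi(t_i,v_i)+\frac{2n\operatorname{tr}\Theta}{r}\,E_\nu\,\partial_v\phi(t_1,v_1)+O^*(1).$$

*The constants depend on $\phi$ only through $M$.*

*Proof.* The function $\Phi_i(z)=\phi(t_i,\log(\|z\|^2/r))$ has bounded gradient and Hessian. If $\|z_i\|>2e^{M/2}\sqrt r$, then $\Phi_i$ vanishes near both $z_i$ and $z_i'$. Otherwise $z_i'-z_i=O^*(n^{-1/2})$, by (7). Taylor's theorem therefore shows that the two sums differ by

$$\operatorname{tr}\Big(\Theta\sum_iz_i\nabla\Phi_i(z_i)^T\Big)+\operatorname{tr}\Big(B\sum_i\gamma_i\nabla\Phi_i(z_i)x_i^T\Big)+O^*(1).$$

Given $t_i$, the vector $z_i$ is spherically symmetric. So the two matrix sums have means $(2n/r)(E_\nu\partial_v\phi)I$ and $0$. By (A2), whp they are within $O^*(\sqrt n)$ of these means. □

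In case (II), $U$ is a function of $Z^0$, and the weights are independent given $Z^0$. In case (III), $U$ is a function of $Z$ instead, and the following lemma is the substitute.

**Lemma 9.** *Consider case (III) with $m$ constant and $\nu=\nu_0$. Let $K(\cdot|z)$ be the conditional law of $q_1$ given $z_1=z$. The total variation distance between the law of $q$ given $Z$ and the product of the laws $K(\cdot|z)$ over the rows of $Z$ tends to zero in probability.*

*Proof.* Given $q$, each column of $Z$ is $\mathrm N(0,Q)$ conditioned to be orthogonal to $X$. Its density on that subspace is proportional to $|X^TQX|^{1/2}$ times the $\mathrm N(0,Q)$ density. Put $\zeta=|X^TQX/n|^{m/2}$. If the joint law of $(q,Z)$ is reweighted by $\zeta^{-1}/E\zeta^{-1}$, the conditional law of $q$ becomes exactly the stated product. It therefore suffices to prove that $E|\zeta^{-1}-1|\to0$.

By Bernstein's inequality, every entry of $X^TQX/n-I$ is at most $n^{-1/5}$ in modulus, except on an event of probability at most $e^{-\sqrt n}$. Off that event, $\zeta=1+o(1)$.

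The function $\log|X^TQX/n|$ is convex in $t$, so it lies above its tangent plane $\sum_it_i\|x_i\|^2/n$ at $t=0$. Hence
$$E\zeta^{-2}\le\prod_iEq_i^{-m\|x_i\|^2/n}\le e^{C\kappa}.$$
By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$. □

**Lemma 10.** *Conditions (L) and (T) hold in cases (II) and (III), with $I=\lim I_{d,m}$.*

*Proof.* Under $\nu_0$ we have $v_i=\mp t_i+\log(\|g_i\|^2/r)$, with the upper sign in case (II). Let $v_i^*=v_i$ if $r$ is constant, and $v_i^*=\mp t_i$ if $r\to\infty$. We omit the index for a generic observation. Up to sign, $v^*$ is the logarithm of the conditioning variable in (2) at the limiting value of $(d,m)$.

Let $\lambda$ attain the minimum in (2) at that value, and put

$$s(v^*)=E(s_\lambda(t)\mid v^*),\qquad\rho(t,v^*)=s_\lambda(t)-s(v^*).$$

Then $\operatorname{Var}s(v^*)=I$, $\operatorname{Cov}(s(v^*),q)=0$ and $E\rho^2=\sigma^2-I$.

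*The part of the score that is recovered.* For $\phi\in C_c^\infty(\mathbb R)$, integration by parts in $t$ gives

$$E\phi'(v^*)=\mp\tfrac{\nu_0}2\operatorname{Cov}(\phi(v^*),q), \tag{16}$$

and the same holds with $v$ in place of $v^*$. Thus $E\phi'(v^*)\to0$ as $\phi(v^*)\to s(v^*)$ in $L^2$.

Fix $\phi_0\in C_c^\infty$ with $E\phi_0'(v^*)\ne0$. By subtracting a small multiple of $\phi_0$, we find for each $\eta>0$ a function $\phi\in C_c^\infty$ with $\|\phi(v^*)-s(v^*)\|_{L^2}\le\eta$ and $E\phi'(v^*)=0$. Since $v-v^*\to0$ in probability, there are $\epsilon_n\to0$ such that $\phi_n=\phi-\epsilon_n\phi_0$ satisfies $E\phi_n'(v)=0$.

Let $\mu_n(\nu)=E_\nu\phi_n(v)$. Define the invariant statistic
$$V_n=n^{-1/2}\sum_i\{\phi_n(\hat v_i)-\mu_n(\nu_0)\}$$
on $\mathcal D$, and set $V_n=0$ elsewhere. By Lemmas 7 and 8, $V_n-n^{-1/2}\sum_is(v_i^*)$ is $o_P(1)$ plus a centered variable with variance at most $\eta^2+o(1)$. Letting $\eta\to0$ slowly produces invariant statistics

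$$\Delta_n=n^{-1/2}\sum_is(v_i^*)+o_P(1).$$

*The part that is lost.* We now have $R_n=S_n-\Delta_n=n^{-1/2}\sum_i\rho(t_i,v_i^*)+o_P(1)$. If $r\to\infty$, then $\rho=0$ and Lemma 4 applies.

Suppose that $r$ is constant. Approximate $\rho$ in $L^2$ to within $\eta$ by a function in $C_c^\infty(\mathbb R^2)$, and subtract the conditional mean of that function given $v$. The result, $\rho_\eta$, is still within $\eta$ of $\rho$, and $E(\rho_\eta|v)=0$. The densities of $(t,v)$ and $v$ are smooth and positive, so Lemma 8 applies to both $\rho_\eta$ and $\chi(v)=E(\rho_\eta^2|v)$.

In case (II), the terms $\rho_\eta(t_i,v_i)$ are independent, bounded and centered given $Z^0$. Their average conditional variance is $n^{-1}\sum_i\chi(v_i)$, which tends to $E\rho_\eta^2$ in probability. So the conditional law of their normalized sum tends to $\mathrm N(0,E\rho_\eta^2)$.

In case (III), $Z$ is whp a perturbation with $\Theta=0$. By Lemma 8, computing the $v_i$ from $Z$ changes the sums of $\rho_\eta$ and of $\chi$ by only $O^*(1)$. Lemma 9 then gives the same normal limit conditionally on $Z$.

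In both cases $U$ is a function of the conditioning matrix, so the limit also holds given $U$. Letting $\eta\to0$ verifies the hypothesis of Lemma 4, and (L) follows.

*The test.* Fix $\eta<\sqrt I$ and the corresponding $V_n$. By (16) and $E\phi_n'(v)=0$,
$$\mu_n'(\nu_0)=\operatorname{Cov}(\phi_n(v),s_\lambda(t))\to\operatorname{Cov}(\phi(v^*),s(v^*))\ge I-\eta\sqrt I>0.$$
Differentiation under the integral shows that $\mu_n''$ and $\frac{d}{d\nu}E_\nu\phi_n'(v)$ are bounded on $\mathcal N$, uniformly in $n$. So, on a fixed neighborhood of $\nu_0$,
$$|\mu_n(\nu)-\mu_n(\nu_0)|\ge c|\nu-\nu_0|,\qquad|E_\nu\phi_n'(v)|\le C|\nu-\nu_0|.$$

Let $\mathcal E_n=\mathcal D\cap\{|V_n|\le M\}$ with $M$ large. For $\nu$ in this neighborhood, the trace term in Lemma 8 is $O^*(\sqrt n)|\nu-\nu_0|=o(n)|\nu-\nu_0|$. Hence whp, if $\mathcal E_n$ occurs, then

$$\Big|\sum_i\phi_n(v_i)-n\mu_n(\nu)\Big|\ge cn|\nu-\nu_0|-(M+1)\sqrt n .$$

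Chebyshev's inequality gives (T) near $\nu_0$. In case (II), the remaining values of $\nu$ are covered by the last assertion of Lemma 7. □

Combining these lemmas gives the main result.

**Theorem 2.** *Suppose that (1) holds with Student's $t$ errors with $\nu_0\in(0,\infty)$ degrees of freedom, and that the designs satisfy (6). Let the prior be $\pi(\nu)|\Sigma|^{-(d+1)/2}$, where $\pi$ is a probability density that is positive and continuous at $\nu_0$. Let $d$, $\beta$ and $\Sigma$ depend on $n$ in any way such that $1\le d\le n-k-1$. If $\hat\nu_n$ is the posterior median of $\nu$, then*

$$\Big\|\Pi(\cdot|y)-\mathrm N\Big(\hat\nu_n,\frac1{nI_{d,m}}\Big)\Big\|_{\mathrm{TV}}\to0\ \text{ in probability},\qquad\sqrt{nI_{d,m}}\,(\hat\nu_n-\nu_0)\Rightarrow\mathrm N(0,1).$$

*Proof.* Every subsequence has a further subsequence of one of the types (I)–(III). Along it, Lemma 6 or Lemma 10 gives (L) and (T), so Lemma 3 applies. In particular, $\sqrt n(\hat\nu_n-\nu_0)=\Delta_n/I+o_P(1)$. Both conclusions follow because $I_{d,m}\to I>0$. □

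Since the sequences are arbitrary, the convergence is uniform. Together with Lemma 2, this yields the following.

**Corollary 1.** *Under the conditions of Theorem 2, the equal-tailed $1-\alpha$ credible interval for $\nu$ has length $O_P(n^{-1/2})$ and coverage tending to $1-\alpha$, uniformly over $1\le d\le n-k-1$, $\beta$ and $\Sigma$. Its length is asymptotic to that of the efficient interval based on observing $q_1,\dots,q_n$ if and only if $\min(d,n-d-k)\to\infty$.*

By (L) and the convolution theorem (van der Vaart, 1998, Chapter 8), no regular invariant estimator has a smaller asymptotic variance than $\hat\nu_n$. The loss of information at bounded $m$, including the total loss at $m=0$, is a statement about invariant procedures such as this posterior. For instance, the first column of $y$ is informative about $\nu$ even when $m=0$.

## 5 A Comparison with Maximum Likelihood

In classical problems the posterior is centered at the maximum likelihood estimator. That can fail here. Let $\hat f_\nu$ be the likelihood maximized over $(\beta,\Sigma)$, with $\nu=\infty$ denoting normal errors. We restrict attention to $\nu\ge k$, because fitting $k$ observations exactly and letting $\Sigma\to0$ makes the likelihood unbounded when $\nu<kd/(n-k)$ (compare Fernández and Steel, 1999).

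**Proposition 2.** *Let $k$ and $m\ge1$ be fixed, and let the largest leverage be $O(1/n)$. For every true value $\nu_0\in(0,\infty)$ and every finite $K\ge k$,*
$$\sup_{k\le\nu\le K}\log(\hat f_\nu/\hat f_\infty)\le-\tfrac n2\log n+O_P(n).$$
*Consequently, any maximizer of $\hat f_\nu$ over $[k,\infty]$ tends to infinity in probability.*

*Proof.* Put $a=\nu/2$ and $J(x)=x\log x-x-\log\Gamma(x)$. Stirling's formula gives $J(x)=\frac12\log x+O(1)$ for $x\ge\frac12$. For $b,s>0$,
$$\int_0^\infty q^{b-1}e^{-sq}\,dq=e^{-J(b)}\max_{q>0}q^be^{-sq}.$$
Apply this to each observation with $b=a+d/2$, and maximize over $(\beta,\Sigma)$ for fixed $q$. Let $V$ be an orthonormal basis of $U$. Using the determinant identity in (5) with $\Lambda$ in place of $X$, we obtain

$$\frac{\hat f_\nu}{\hat f_\infty}=e^{n\{J(a)-J(a+d/2)\}}\sup_q\Big[\frac{|X^TQX/n|^{n/2}}{|Q|^{k/2}}\prod_i(q_ie^{1-q_i})^a\Big]\Big[|Q|^{m/n}|V^TQ^{-1}V|\Big]^{-n/2}.$$

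The factor in front is $\exp\{-\frac n2\log n+O(n)\}$. Since $X^TQX/n\preceq C\bar qI$ and $\prod_iq_ie^{1-q_i}\le e^T\le1$, the first bracket is at most $e^{Cn+(a-k/2)T}\le e^{Cn}$.

By the Cauchy–Binet formula and the arithmetic–geometric mean inequality, the logarithm of the second bracket is at least the average of $\log\{\binom nm\det(V_A)^2\}$ over all sets $A$ of $m$ rows. This bound does not involve the variable of maximization.

Now $\det(V_A)^2=\det(Z_A)^2/|Z^TZ|$, and $|Z^TZ|/n^m\to1$ in probability. Given the true weights, $\det(Z_A)^2$ is distributed as $|(I-P_X)_{AA}|\prod_{i\in A}q_i$ times the squared determinant of an $m\times m$ standard normal matrix. Under (7), the first factor lies in $[\frac12,1]$. The logarithms of the other factors are integrable. The average is therefore $O_P(1)$. □

# Appendices

## A Distributional facts

**(A1)** The span of $d$ independent $\mathrm N_p(0,S)$ vectors has density $|S|^{-d/2}|V^TS^{-1}V|^{-p/2}$ with respect to the uniform distribution, where $V$ is an orthonormal basis of the span (Chikuse, 1990).

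**(A2)** Let $Y_1,\dots,Y_n$ be independent, with $\|Y_i\|_{L^j}\le(C\kappa j)^C$ for all $j\ge2$. Then $\sum_i(Y_i-EY_i)=O^*(\sqrt n)$ with probability at least $1-n^{-2}$. Indeed, symmetrization and Khintchine's inequality bound the $L^j$ norm of the sum by $C\sqrt{jn}\max_i\|Y_i\|_{L^j}$, and Markov's inequality applies with $j=2\log n$. Under (6), any $O^*(1)$ such bounds hold simultaneously with probability $1-O(1/n)$.

**(A3)** Let $e_1,\dots,e_n$ be independent vectors in $\mathbb R^p$, and let the constants $\omega_i$ satisfy $\sum_i\omega_i^2=n$. With probability at least $1-n^{-2}$, every closed half-space $A$ satisfies
$$\Big|n^{-1}\sum_i\omega_i\{1(e_i\in A)-\Pr(e_i\in A)\}\Big|\le C\sqrt{p\log n/n}.$$
This is the Vapnik–Chervonenkis bound. Its proof by symmetrization, Sauer's lemma and the bounded differences inequality does not require identical distributions.

**(A4)** If a probability density is proportional to $e^{-\Psi}$ on a convex set, where $\nabla^2\Psi\succeq\gamma I$ with $\gamma>0$, then $\operatorname{Var}h\le\gamma^{-1}E\|\nabla h\|^2$ for smooth $h$ (Brascamp and Lieb, 1976).

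## B A matrix result

**Lemma 11.** *Let $M$ have $n$ rows and full column rank, let $Q=\operatorname{diag}(e^{t_i})$, and write $P(t)=P_M$.*

*(a) The function $\log|M^TQM|$ has gradient $(P_{11},\dots,P_{nn})$. Its Hessian $L(t)$ satisfies*
$$a^TLa=\sum_{i<j}P_{ij}^2(a_i-a_j)^2=\|(I-P)\operatorname{diag}(a)P\|_F^2\le\sum_iP_{ii}a_i^2 .$$

*(b) If $\operatorname{osc}(t'-t)\le s$, then $L(t')\succeq e^{-s}L(t)$ and $P_{ii}(t')\le e^sP_{ii}(t)$.*

*(c) If $L\succeq\gamma I$ on $\mathbf 1^\perp$ with $\gamma>0$, and $h\perp\mathbf 1$, then $\|L^+h\|_\infty\le\gamma^{-1}(1+\log n)\|h\|_\infty$.*

*Proof.* Differentiation gives the gradient and $L_{ij}=P_{ii}1\{i=j\}-P_{ij}^2$. Part (a) follows from $P^2=P$.

For (b), let $V_1$ and $V_2$ be orthonormal bases of the range and kernel of $P(t)$, and let $D=\operatorname{diag}(e^{(t_i'-t_i)/2})$. The range and kernel of $P(t')$ are spanned by $DV_1$ and $D^{-1}V_2$. Diagonal matrices commute, so

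$$a^TL(t')a=\big\|(V_2^TD^{-2}V_2)^{-1/2}\,V_2^T\operatorname{diag}(a)V_1\,(V_1^TD^2V_1)^{-1/2}\big\|_F^2\ge e^{-s}a^TL(t)a .$$

The second claim follows from $P_{ii}=q_i\{M(M^TQM)^{-1}M^T\}_{ii}$.

For (c), $e^{-sL}$ is a stochastic matrix because $L$ is a graph Laplacian. Hence $\|e^{-sL}h\|_\infty\le\min(1,\sqrt n\,e^{-\gamma s})\|h\|_\infty$. Integrating over $s>0$ gives the result. □
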